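# The ergodic primal-dual gap of operator splitting schemes: a short proof by a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\mathcal O(1/k)$ ergodic bound on the generalized Bregman distance and the primal-dual gap, stated for twenty splitting schemes in [*The operator splitting schemes revisited: primal-dual gap and degeneracy reduction by a unified analysis*, F. Xue, arXiv:2302.09500]. The known proof computes two auxiliary block matrices for each scheme and tests both for definiteness. We replace these computations by one elementary inequality between two vectors. The averaged points and the constant are unchanged, and semi-definite metrics are allowed. For three schemes, we also show that the originally tabulated parameter condition is insufficient, and we correct it.

## 1 Introduction

This paper concerns splitting methods for

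$$\min_x\ f(x)+g(Ax)\qquad\text{and}\qquad \min_x\ f(x)+g(Ax)+h(Bx),$$

where $A,B$ are matrices and $f,g,h$ are proper, lower semi-continuous (l.s.c.) and convex. Familiar examples are the alternating direction method of multipliers (ADMM) and the primal-dual method of Chambolle and Pock [2]. Xue [15] treats seven Lagrangian, seven primal-dual and six hybrid schemes as instances of a relaxed proximal point algorithm (PPA). His main result, stated once for each family [15, Theorems 2, 4 and 5], reads

$$0\le \Pi\Big(\frac1k\sum_{i=0}^{k-1}\tilde c^{\,i},\ c^\star\Big)\le\frac1{2k}\|c^0-c^\star\|_{\mathcal S}^2. \tag{1}$$

Here $\Pi$ is the Lagrangian gap, $\tilde c^{\,i}$ are the proximal outputs, and $c^\star$ is a saddle point. The matrix $\mathcal S=\mathcal Q\mathcal M^{-1}$ is built from the metric $\mathcal Q$ and the relaxation matrix $\mathcal M$.

The shortest related argument that we know is the four-line proof of Lu and Yang [12]. It requires a symmetric $\mathcal Q$ and no relaxation, which holds for seven of the twenty schemes. The general case rests on the prediction-correction analysis of He and Yuan [7, 9, 10], as does [15]. There one applies a four-point identity and expands its remainder into the quadratic form of

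$$\mathcal G=\mathcal Q+\mathcal Q^\top-\mathcal M^\top\mathcal Q.$$

Then, for each scheme, one inverts $\mathcal M$, multiplies out $\mathcal S$ and $\mathcal G$, and tests both for definiteness [15, Tables 3, 6 and 9]. Most of the work lies in this last stage. The recent unified analysis of Dai and Yan [3], which allows a smooth term, also verifies its hypotheses one algorithm at a time.

This leaves two questions:

1. *Can the thirteen relaxed schemes be handled together, without computing $\mathcal M^{-1}$, $\mathcal S$ or $\mathcal G$ for any of them?*
2. *Do the various parameter conditions come from a single one?*

We make the following contributions.

- We prove (1) from two short lemmas. The first derives it from an inequality that involves neither $\mathcal M^{-1}$ nor $\mathcal G$ (Sect. 2.2). The second shows that, for all thirteen relaxed schemes, this inequality is the same difference of two squares (Sect. 3.2). The second lemma is the main simplification.
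- We obtain one parameter condition for all twenty schemes, which is read directly from the blocks of $\mathcal Q$. Sects. 4–6 list these blocks.
- We recover (1) in full under the general hypothesis of [15], namely that $\mathcal S$ and $\mathcal G$ are positive definite. We also recover it under the explicit conditions tabulated there for seventeen schemes. For the other three, (1) is false under the tabulated condition, and we give the correct condition (Sect. 6).

No result of [15] is used in the proofs.

## 2 Preliminaries

### 2.1 Notations and definitions

All spaces are Euclidean. We write $\mathbb S_+$ and $\mathbb S_{++}$ for the symmetric positive semi-definite and positive definite matrices. For $\mathcal D\in\mathbb S_+$, let $\langle y,z\rangle_{\mathcal D}=\langle y,\mathcal Dz\rangle$ and $\|z\|_{\mathcal D}^2=\langle z,z\rangle_{\mathcal D}$. The symbol $R\oplus T$ denotes a block diagonal matrix, and $R^\dagger$ is the Moore–Penrose inverse.

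Each of the three families seeks a saddle point of a function

$$\mathcal L(\xi,\eta)=\varphi(\xi)+\langle\eta,U\xi\rangle-\psi(\eta),$$

where $\varphi,\psi$ are proper, l.s.c. and convex, and $U$ is linear. For $c=(\xi,\eta)$, put

$$\Phi(c)=\varphi(\xi)+\psi(\eta),\qquad \mathcal Kc=(U^\top\eta,-U\xi),\qquad \mathcal A=\partial\Phi+\mathcal K.$$

Then $\mathcal K^\top=-\mathcal K$, and the saddle points are the zeros of $\mathcal A$. This is the usual monotone plus skew formulation [1, 4]. For $c\in\operatorname{dom}\Phi$ and any $c'=(\xi',\eta')$, the gap is

$$\Pi(c,c'):=\mathcal L(\xi,\eta')-\mathcal L(\xi',\eta)=\Phi(c)-\Phi(c')+\langle\mathcal Kc',c\rangle. \tag{2}$$

It is convex in $c$, and it equals $-\infty$ if $c'\notin\operatorname{dom}\Phi$.

If $0\in\mathcal Ac^\star$, then $s=-\mathcal Kc^\star$ belongs to $\partial\Phi(c^\star)$ and $\langle s,c^\star\rangle=0$. Hence

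$$\Pi(c,c^\star)=\Phi(c)-\Phi(c^\star)-\langle s,c-c^\star\rangle\ge0. \tag{3}$$

Thus $\Pi(c,c^\star)$ is the generalized Bregman distance of $\Phi$ along the subgradient $s$.

### 2.2 A gap estimate for the proximal point algorithm

Given a matrix $\mathcal Q$ and an invertible matrix $\mathcal M=\mathcal I+\mathcal E$, the relaxed PPA is

$$d^k:=c^k-\tilde c^{\,k},\qquad \mathcal Qd^k\in\mathcal A\tilde c^{\,k},\qquad c^{k+1}=c^k-\mathcal Md^k=\tilde c^{\,k}-\mathcal Ed^k. \tag{4}$$

Our statements apply to any sequences that satisfy (4). We write $\mathcal S=\mathcal Q\mathcal M^{-1}$ and $\hat c^{\,k}=\frac1k\sum_{i=0}^{k-1}\tilde c^{\,i}$.

**Lemma 1.** *Suppose that $\mathcal S$ is symmetric and*

$$|\langle\mathcal Qd,\mathcal Ed\rangle|\le\langle\mathcal Qd,d\rangle\qquad\text{for all }d. \tag{5}$$

*Then $\mathcal S\in\mathbb S_+$, and $\Pi(\hat c^{\,k},c)\le\frac1{2k}\|c^0-c\|_{\mathcal S}^2$ for all $c$ and all $k\ge1$.*

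*Proof.* By (5), $\langle\mathcal S\mathcal Md,\mathcal Md\rangle=\langle\mathcal Qd,d+\mathcal Ed\rangle\ge0$, so $\mathcal S\in\mathbb S_+$. We may assume $c\in\operatorname{dom}\Phi$. With $w=\mathcal Qd^i=\mathcal S(c^i-c^{i+1})$, we have

$$
\begin{aligned}
2\Pi(\tilde c^{\,i},c)&\le2\langle w,\tilde c^{\,i}-c\rangle &&\text{by } w-\mathcal K\tilde c^{\,i}\in\partial\Phi(\tilde c^{\,i})\text{ and }\mathcal K^\top=-\mathcal K\\
&\le\langle w,c^i+c^{i+1}-2c\rangle &&\text{by (5) and } c^i+c^{i+1}-2\tilde c^{\,i}=d^i-\mathcal Ed^i\\
&=\|c^i-c\|_{\mathcal S}^2-\|c^{i+1}-c\|_{\mathcal S}^2 &&\text{by the symmetry of }\mathcal S.
\end{aligned}
$$

Sum over $0\le i<k$ and use the convexity of $\Pi(\cdot,c)$. ∎

**Remark 1.** The ideas in Lemma 1 are known. Telescoping followed by convexity is the pattern of [2, 4, 9], and for $\mathcal E=0$ the proof is essentially that of [12, Theorem 1]. Inequality (5) says that $c^{i+1}$ is no farther than $c^i$ from the hyperplane through $\tilde c^{\,i}$ with normal $w$. This is the relaxed projection viewpoint of [5, 11]. The second line of the display is equivalent to the error criterion of Solodov and Svaiter [13] with tolerance one, which is used with a seminorm in [6]. We choose the form (5) because it is unchanged when $\langle\mathcal Qd,\mathcal Ed\rangle$ changes sign, so that different relaxations can share one proof.

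## 3 Operator splitting based on two blocks

### 3.1 A common form of the schemes

In each of the twenty schemes, the variables can be sorted into two groups $c=(u,v)$, not necessarily primal and dual, so that

$$\mathcal Q=\begin{bmatrix}R&C\\ \theta C^\top&T\end{bmatrix},\qquad R=R^\top,\quad T=T^\top,\quad \theta\in\{1,0,-1\}.$$

Define

$$\mathcal D=R\oplus T,\qquad \mathcal N=\begin{bmatrix}0&R^\dagger C\\ \theta T^\dagger C^\top&0\end{bmatrix},\qquad\text{and, if }\theta=0,\quad \mathcal N^*=\begin{bmatrix}0&0\\ T^\dagger C^\top&0\end{bmatrix}.$$

Only four types of relaxation $\mathcal M=\mathcal I+\mathcal E$ occur:

| type | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\theta$ | $1$ | $0$ or $-1$ | $0$ | $0$ |
| $\mathcal E$ | $0$ | $\mathcal N$ | $-\mathcal N^*$ | $-\mathcal N^*(\mathcal I+\mathcal N)$ |

The parameter condition is the same for all of them:

$$\mathcal P:=\begin{bmatrix}R&C\\ C^\top&T\end{bmatrix}\in\mathbb S_+. \tag{6}$$

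If $T\in\mathbb S_{++}$, the Schur complement criterion turns (6) into $R\succeq CT^{-1}C^\top$. If $R\in\mathbb S_{++}$, it turns (6) into $T\succeq C^\top R^{-1}C$. For $R=I/\tau$ and $T=I/\sigma$, this is the familiar rule $\tau\sigma\|C\|^2\le1$.

### 3.2 The generalized Bregman distance and the ergodic gap

For any positive semi-definite inner product,

$$\|y-z\|\le\|z\|\quad\Longrightarrow\quad|\langle y,y-z\rangle|\le\langle y,z\rangle. \tag{7}$$

Indeed, the two numbers $\langle y,z\rangle\pm\langle y,y-z\rangle$ are $\|y\|^2$ and $\|z\|^2-\|y-z\|^2$. For every relaxed scheme, (5) turns out to be an instance of (7).

**Lemma 2.** *For a scheme of type 1, 2, 3 or 4 that satisfies (6), inequality (5) holds and $\mathcal S$ is symmetric.*

*Proof.* For type 1, we have $\mathcal E=0$ and $\mathcal S=\mathcal Q=\mathcal P$, so both claims are clear. Consider types 2–4.

By (6), $Ru=0$ implies $\mathcal P(u,0)=0$, and hence $C^\top u=0$. Therefore $RR^\dagger C=C$, and likewise $TT^\dagger C^\top=C^\top$. It follows that $\mathcal Q=\mathcal D(\mathcal I+\mathcal N)$. If $\theta=0$, it also follows that $\mathcal N^*$ is adjoint to $\mathcal N$ for $\langle\cdot,\cdot\rangle_{\mathcal D}$, and clearly $\mathcal N^2=0$.

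Evaluating the quadratic form of $\mathcal P$ at $(-R^\dagger Cv,v)$ and at $(u,-T^\dagger C^\top u)$ gives

$$\|R^\dagger Cv\|_R\le\|v\|_T,\qquad \|T^\dagger C^\top u\|_T\le\|u\|_R.$$

So $\mathcal N$ is nonexpansive for $\|\cdot\|_{\mathcal D}$.

Put $e=d+\mathcal Nd$. Then $\mathcal Qd=\mathcal De$ and $\langle\mathcal Qd,d\rangle=\langle e,d\rangle_{\mathcal D}$. We have $e-d=\mathcal Nd$, and also $e-d=\mathcal Ne$ if $\theta=0$. Consequently,

$$
\langle\mathcal Qd,\mathcal Ed\rangle=
\begin{cases}
\phantom{-}\langle e,\mathcal Nd\rangle_{\mathcal D}=\phantom{-}\langle e,e-d\rangle_{\mathcal D}&\text{for type 2},\\
-\langle\mathcal Ne,d\rangle_{\mathcal D}=\phantom{-}\langle d,d-e\rangle_{\mathcal D}&\text{for type 3},\\
-\langle\mathcal Ne,e\rangle_{\mathcal D}=-\langle e,e-d\rangle_{\mathcal D}&\text{for type 4}.
\end{cases}
$$

Since $\mathcal N$ is nonexpansive, (7) applies with $(y,z)=(e,d)$ for types 2 and 4, and with $(y,z)=(d,e)$ for type 3. This proves (5).

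Finally, $\mathcal M=\mathcal H(\mathcal I+\mathcal N)$, where

$$\mathcal H=\mathcal I,\qquad \mathcal H=(\mathcal I-\mathcal N^*)(\mathcal I-\mathcal N),\qquad \mathcal H=\mathcal I-\mathcal N-\mathcal N^*$$

for types 2, 3 and 4, respectively. Each $\mathcal H$ is self-adjoint for $\langle\cdot,\cdot\rangle_{\mathcal D}$, and it is invertible because $\mathcal M$ is. Hence $\mathcal S=\mathcal D\mathcal H^{-1}$ is symmetric. ∎

**Theorem 1 (Ergodic rate).** *Consider the iteration (4) under either of the following hypotheses:*

*(a) $\mathcal S\in\mathbb S_+$ and $\mathcal G=\mathcal Q+\mathcal Q^\top-\mathcal M^\top\mathcal Q\in\mathbb S_+$;*

*(b) the scheme is of type 1, 2, 3 or 4 and satisfies (6).*

*Then the following hold for every $k\ge1$.*

*(i) [Gap] For every $c$,*

$$\Pi(\hat c^{\,k},c)\le\frac1{2k}\|c^0-c\|_{\mathcal S}^2.$$

*(ii) [Bregman distance] For every zero $c^\star$ of $\mathcal A$,*

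$$0\le\Pi(\hat c^{\,k},c^\star)\le\frac1{2k}\|c^0-c^\star\|_{\mathcal S}^2.$$

*Proof.* Under (a), the two numbers $\langle\mathcal Qd,d\pm\mathcal Ed\rangle$ are $\|\mathcal Md\|_{\mathcal S}^2$ and $\|d\|_{\mathcal G}^2$, so (5) holds. Under (b), apply Lemma 2. In both cases Lemma 1 gives (i), and (3) then gives (ii). ∎

**Corollary 1 (Restricted primal-dual gap).** *For a nonempty bounded set $\mathcal B$, let $\Psi_{\mathcal B}(z)=\sup_{c\in\mathcal B}\Pi(z,c)$. Under either hypothesis of Theorem 1,*

$$\Psi_{\mathcal B}(\hat c^{\,k})\le\frac1{2k}\sup_{c\in\mathcal B}\|c^0-c\|_{\mathcal S}^2.$$

*The left side is nonnegative if $\mathcal B$ contains a saddle point.*

*Proof.* Take the supremum in (i), and use (ii) for the sign. ∎

**Remark 2.** Hypothesis (a) includes the assumption $\mathcal S,\mathcal G\in\mathbb S_{++}$ of [15, Lemma 1]. It therefore yields [15, Theorems 2, 4, 5 and Corollaries 2–4] under that assumption. Hypothesis (b) makes it unnecessary to check (a) for any of the twenty schemes.

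**Remark 3.** The relaxations themselves are not new. Type 2 is a linear case of the forward correction of Tseng [14], whose analysis contains the difference of squares that we use for this type. Types 3 and 4 are corrections by back substitution [8], [10, Sect. 3]. Parametrized families of corrections are studied in [7, 11]. What we have not found in the literature is the reduction of all three types to (7): type 4 differs from type 2 only by a sign, and type 3 differs from it only by exchanging $d$ and $e$.

**Remark 4.** The invertibility of $\mathcal M$ is a standing assumption, both here and in [15]. It holds for all the schemes below under the conditions of [15]. The matrix $\mathcal M$ is block triangular with identity diagonal, except in two cases. If $\theta=-1$, then $\mathcal D\in\mathbb S_{++}$ and $\langle\mathcal Md,d\rangle_{\mathcal D}=\|d\|_{\mathcal D}^2$. For type 4, $\mathcal M$ is block triangular with diagonal blocks $I$ and $T^{-1}(T-C^\top R^{-1}C)$, so it is invertible when $\mathcal P\in\mathbb S_{++}$.

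## 4 Operator splitting based on the Lagrangian

Let $c=(x,a,p)$ and

$$\mathcal L=f(x)+g(a)+\langle p,Ax-a\rangle,\qquad \Phi(c)=f(x)+g(a),\qquad \mathcal Kc=(A^\top p,\,-p,\,a-Ax).$$

The parameters are $M,\Omega\in\mathbb S_+$ and $\Gamma\in\mathbb S_{++}$. Any parameter whose inverse appears is assumed positive definite. Table 1 defines the schemes. Up to the order of the variables, its rows give exactly the pairs $(\mathcal Q,\mathcal M)$ of [15, Table 2], and hence the same $\tilde c^{\,k}$ and $\mathcal S$.

**Table 1.** The Lagrangian schemes

| scheme | $u$; $v$ | $R$ | $T$ | $\langle u,Cv\rangle$ | $\theta$ | type | condition (6) |
|---|---|---|---|---|---|---|---|
| LAG-I | $(x,a)$; $p$ | $M\oplus\Omega$ | $\Gamma^{-1}$ | $\langle p,a-Ax\rangle$ | $1$ | 1 | $\Gamma^{-1}\succeq AM^{-1}A^\top+\Omega^{-1}$ |
| LAG-II | $(x,a)$; $p$ | $M\oplus\Omega$ | $\Gamma^{-1}$ | $-\langle p,a\rangle$ | $1$ | 1 | $\Omega\succeq\Gamma$ |
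| LAG-III | $(x,a)$; $p$ | $M\oplus\Omega$ | $\Gamma^{-1}$ | $\langle p,a\rangle$ | $0$ | 3 | $\Omega\succeq\Gamma$ |
| LAG-IV | $(x,a)$; $p$ | $M\oplus\Omega$ | $\Gamma^{-1}$ | $-\langle p,Ax\rangle$ | $0$ | 3 | $M\succeq A^\top\Gamma A$ |
| LAG-V | $p$; $(x,a)$ | $\Gamma^{-1}$ | $(M+A^\top\Gamma A)\oplus(\Omega+\Gamma)$ | $\langle p,Ax-a\rangle$ | $0$ | 2 | $M\succeq A^\top\Gamma\Omega^{-1}\Gamma A$ |
| LAG-VI | $p$; $(x,a)$ | $\Gamma^{-1}$ | $M\oplus(\Omega+\Gamma)$ | $-\langle p,a\rangle$ | $0$ | 2 | always holds |
| LAG-VII | $(x,a)$; $p$ | $M\oplus\Omega$ | $\Gamma^{-1}$ | $\langle p,a-Ax\rangle$ | $-1$ | 2 | as for LAG-I |

For LAG-I and VII, the last column is the Schur complement condition for the block $M\oplus\Omega$. In the other rows, eliminating the block $\Gamma^{-1}$ from $\mathcal P$ leaves

$$
\underbrace{M\oplus(\Omega-\Gamma)}_{\text{II, III}},\qquad
\underbrace{(M-A^\top\Gamma A)\oplus\Omega}_{\text{IV}},\qquad
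\underbrace{\begin{bmatrix}M&A^\top\Gamma\\ \Gamma A&\Omega\end{bmatrix}}_{\text{V}},\qquad
\underbrace{M\oplus\Omega}_{\text{VI}}.
$$

The resulting conditions are those of [15, Table 3], with $\succ$ weakened to $\succeq$. Thus Theorem 1(b) proves [15, Theorem 2]. The standard ADMM is included as LAG-VI with $M=0$ and $\Omega=0$.

**Remark 5.** One rule recovers the explicit updates in all three families. Index the blocks by the individual variables, and write $\Phi=\sum_j\Phi_j$. Every off-diagonal block $\mathcal Q_{jl}$ equals $-\mathcal K_{jl}$, $0$ or $\mathcal K_{jl}$. Row $j$ of the inclusion in (4) is then

$$\mathcal Q_{jj}(c_j^k-\tilde c_j^{\,k})-\sum_{l\ne j}\mathcal K_{jl}\,c'_{l}\in\partial\Phi_j(\tilde c_j^{\,k}),$$

where $c'_l$ equals $c_l^k$, $\tilde c_l^{\,k}$ or $2\tilde c_l^{\,k}-c_l^k$ in the three respective cases. For example, LAG-III becomes

$$\Omega(a^k-\tilde a^k)+p^k\in\partial g(\tilde a^k),\qquad M(x^k-\tilde x^k)-A^\top\tilde p^k\in\partial f(\tilde x^k),\qquad \tilde p^k=p^k+\Gamma(A\tilde x^k-\tilde a^k),$$

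followed by $c^{k+1}=\big(\tilde x^k,\ \tilde a^k,\ \tilde p^k+\Gamma(a^k-\tilde a^k)\big)$.

## 5 Operator splitting based on the primal-dual form

Let $c=(x,p)$ and

$$\mathcal L=f(x)+\langle p,Ax\rangle-g^*(p),\qquad \Phi(c)=f(x)+g^*(p),\qquad \mathcal Kc=(A^\top p,\,-Ax),$$

where $g^*$ is the convex conjugate of $g$. The parameters are $M,\Gamma\in\mathbb S_{++}$. Table 2 gives the pairs $(\mathcal Q,\mathcal M)$ of [15, Table 5].

**Table 2.** The primal-dual schemes

| scheme | $u$; $v$ | $R$ | $T$ | $C$ | $\theta$ | type |
|---|---|---|---|---|---|---|
| PDS-I | $x$; $p$ | $M$ | $\Gamma$ | $-A^\top$ | $1$ | 1 |
| PDS-II | $p$; $x$ | $\Gamma$ | $M$ | $A$ | $1$ | 1 |
| PDS-III | $p$; $x$ | $\Gamma$ | $M$ | $A$ | $0$ | 4 |
| PDS-IV | $x$; $p$ | $M$ | $\Gamma$ | $-A^\top$ | $0$ | 4 |
| PDS-V | $p$; $x$ | $\Gamma$ | $M$ | $A$ | $0$ | 2 |
| PDS-VI | $x$; $p$ | $M$ | $\Gamma$ | $-A^\top$ | $0$ | 2 |
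| PDS-VII | $x$; $p$ | $M$ | $\Gamma$ | $-A^\top$ | $-1$ | 2 |

In every row, (6) reads $M\succeq A^\top\Gamma^{-1}A$, or equivalently $\Gamma\succeq AM^{-1}A^\top$. The conditions of [15, Table 6] are the strict versions of these, so Theorem 1(b) proves [15, Theorem 4]. Strictness is needed only for PDS-III and IV, where it makes $\mathcal M$ invertible.

**Remark 6.** The explicit listing of PDS-V in [15, Table 4] disagrees with its matrices in [15, Table 5]. We follow the matrices, since they define the quantities in the theorem. They give an $x$-step that uses $\tilde p^k$, followed by $p^{k+1}=\tilde p^k+\Gamma^{-1}A(x^{k+1}-x^k)$.

## 6 Operator splitting based on hybrid strategies

### 6.1 The hybrid schemes and their parameter condition

Let $c=(x,a,b,p)$ and

$$\mathcal L=f(x)+g(a)+\langle p,Ax-a\rangle+\langle b,Bx\rangle-h^*(b).$$

Then $\Phi(c)=f(x)+g(a)+h^*(b)$ and $\mathcal Kc=(B^\top b+A^\top p,\,-p,\,-Bx,\,a-Ax)$. The parameters are $M,\Omega\in\mathbb S_+$ and $\Gamma,\Theta\in\mathbb S_{++}$.

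The first five schemes of [15, Table 8] have $u=(x,a)$, $v=(b,p)$ and

$$R=M\oplus\Omega,\qquad T=\Gamma^{-1}\oplus\Theta^{-1},\qquad \langle u,Cv\rangle=\langle p,\beta a-\alpha Ax\rangle-\langle b,Bx\rangle,$$

with $(\alpha,\beta)$ given in Table 3. The sixth, MIX-VI, has $u=p$, $v=(x,b,a)$ and

$$R=\Theta^{-1},\qquad T=\begin{bmatrix}M&-B^\top\\-B&\Gamma^{-1}\end{bmatrix}\oplus\Omega,\qquad \langle u,Cv\rangle=-\langle p,a\rangle.$$

Its matrix $\mathcal P$ is that of MIX-III with the variables reordered. In all six cases, eliminating $\Gamma^{-1}\oplus\Theta^{-1}$ turns (6) into

$$\|x\|_M^2+\|a\|_\Omega^2\ge\|Bx\|_\Gamma^2+\|\alpha Ax-\beta a\|_\Theta^2\qquad\text{for all }x,a. \tag{8}$$

**Table 3.** The hybrid schemes

| scheme | $(\alpha,\beta)$ | $\theta$ | type | condition (6) |
|---|---|---|---|---|
| MIX-I | $(1,1)$ | $1$ | 1 | (9) |
| MIX-II | $(1,-1)$ | $1$ | 1 | (9) |
| MIX-III | $(0,-1)$ | $1$ | 1 | $M\succeq B^\top\Gamma B$, $\ \Omega\succeq\Theta$ |
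| MIX-IV | $(1,0)$ | $0$ | 3 | $M\succeq A^\top\Theta A+B^\top\Gamma B$ |
| MIX-V | $(1,1)$ | $0$ | 3 | (9) |
| MIX-VI | $(0,-1)$ | $0$ | 2 | $M\succeq B^\top\Gamma B$, $\ \Omega\succeq\Theta$ |

The sign of $\beta$ does not matter in (8). So for MIX-I, II and V the condition is

$$\begin{bmatrix}M-A^\top\Theta A-B^\top\Gamma B&A^\top\Theta\\ \Theta A&\Omega-\Theta\end{bmatrix}\in\mathbb S_+. \tag{9}$$

Theorem 1(b) now proves [15, Theorem 5] under the conditions of Table 3. For MIX-III, IV and VI, these are the conditions of [15, Table 9], with $\succ$ weakened to $\succeq$.

### 6.2 A correction for three schemes

For MIX-I, II and V, [15, Table 9] asks only that the two diagonal blocks in (9) be positive definite. This does not suffice.

**Proposition 1.** *For each of MIX-I, II and V, the bound (1) can fail when $M,\Omega,\Gamma,\Theta\in\mathbb S_{++}$, $M\succ A^\top\Theta A+B^\top\Gamma B$ and $\Omega\succ\Theta$.*

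*Proof.* Take scalar variables and

$$A=\Gamma=\Theta=1,\qquad B=0,\qquad M=\Omega=\tfrac{16}{15},\qquad f(t)=g(t)=\tfrac{t^2}{30},\qquad h(t)=\tfrac{t^2}{2}.$$

The stated conditions hold, $c^\star=0$ is a saddle point, and $\Pi(c,0)=\Phi(c)\ge0$.

For MIX-II, we have $\mathcal S=\mathcal Q$. The point $c^0=(1,1,0,1)$ gives $\langle c^0,\mathcal Sc^0\rangle=\frac{32}{15}+1-4<0$, which contradicts (1).

For MIX-I and V, start from $b^0=0$. Then $b^k=\tilde b^k=0$, $\tilde x^k=x^{k+1}$, $\tilde a^k=a^{k+1}$, and

$$x^{k+1}=\frac{16x^k-15p^k}{17},\qquad a^{k+1}=\frac{16a^k+15p^k}{17},\qquad p^{k+1}=p^k+(2x^{k+1}-x^k)-(2a^{k+1}-a^k).$$

This recursion is solved by $c^k=(-2)^k(3,-3,0,10)$. Hence $\hat x^k=-\hat a^k=2\big((-2)^k-1\big)/k$, and $\Pi(\hat c^{\,k},0)=(\hat x^k)^2/15\to\infty$. ∎

**Remark 7.** The defect lies only in the tabulated condition. Under the hypothesis $\mathcal S,\mathcal G\in\mathbb S_{++}$, the bound holds for these three schemes by Theorem 1(a).

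## 7 Concluding remarks

The ergodic bound (1) follows from the three-line estimate in Lemma 1 and the elementary inequality (7). Without relaxation, the argument is essentially that of [12], and we claim no gain there. With relaxation, it removes the four-point identity and the separate computation and testing of $\mathcal S$ and $\mathcal G$ for thirteen schemes. For a given scheme, it remains only to read off the blocks of $\mathcal Q$ and $\mathcal M$ and to take a Schur complement.

We have treated only the ergodic bounds. We make no claim about convergence of the iterates when $\mathcal P$ is singular. The reductions to resolvents in [15] are independent of (1) and are not considered here.
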